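# Cloning p-values: a short proof of multi-layer FDR control for the p-filter

Claude

*Autonomous unpublished manuscript*

**Abstract**

When hypotheses can be grouped in several ways, the p-filter of Barber and Ramdas controls the group-level false discovery rate (FDR) for all the groupings at once, provided the p-values are positively dependent (PRDS). Its simplest special case is the Benjamini-Hochberg (BH) procedure. Existing proofs of the general guarantee run BH inside each group at a random level, and analyze the outcome with a super-uniformity lemma for random thresholds.

In this paper, we show that the general theorem follows from its simplest special case. If a layer with $G$ groups makes $R$ discoveries, we write the p-values of one null group into $R$ columns of a $G$-column array, leave the other columns blank, and label only the first column as null. Whenever the group is discovered, ordinary BH on this array has false discovery proportion $1/R$, which is exactly the group's contribution to the error of the layer. This gives the full theorem, with the same assumptions and constant. We include the short standard proof for BH, so the argument is self-contained.

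## 1 Introduction

Findings from a large multiple testing problem are often reported at several resolutions. A brain imaging study, for instance, may report active voxels, active regions and active timepoints. A bound on the false discovery rate (FDR) for one of these lists does not carry over to the others.

The *p-filter* of Barber and Ramdas [1] addresses this problem. It takes $n$ p-values and $M$ arbitrary partitions of the hypotheses, called layers, and screens each group by its Simes p-value. Their main result [1, Theorem 4] states that, under positive dependence, the FDR is controlled in every layer. For a single layer of singletons, this is the classical guarantee for the Benjamini-Hochberg (BH) procedure [3, 4].

We prove the general result by reducing it to the classical one. The obvious reduction would treat the Simes p-values as new null p-values, but these need not inherit positive dependence. Our reduction creates no new nulls. It adds *clones* of existing p-values and labels them as non-null. The BH theorem places no condition on the marginal distributions of non-nulls, so we are free to use them to produce the denominator that we need.

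**Related work** The proof in [1] writes the event that a group passes the Simes test as a sum over the rejections of a BH procedure run at a data-dependent level. Each term is then bounded by a super-uniformity lemma, a form of which is due to Blanchard and Roquain [5, Lemma 3.2]. Ramdas, Barber, Wainwright and Jordan [8] generalize the p-filter and package this argument as a group-level super-uniformity lemma. Bogomolov [6] obtains further lemmas of this kind. Earlier, Benjamini and Bogomolov [2] studied BH at level $\alpha R/G$ within $R$ selected families out of $G$, including under PRDS. We compare proofs in Section 4.1.

Two earlier ideas are related to our construction. First, [8] appends a group's p-value to the list as an extra *null* in order to handle arbitrary dependence, and remarks that this route is unavailable under PRDS. Indeed, [6] reports that Krieger showed that Simes p-values formed from a PRDS vector can fail to be PRDS. Second, Su [10] lets an adversary choose the non-null p-values after seeing the nulls, in order to obtain worst-case FDR bounds. To our knowledge, the reduction by cloning is new. The proof we give for BH itself is that of Finner, Dickhaus and Roters [7], as presented by Wang [11], and descends from [4]. The monotonicity properties of the p-filter that we use were observed in [1].

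**Outline** Section 2 recalls the BH procedure and the Simes test. Section 3 gives the construction for one group, and Section 4 applies it to the p-filter. We conclude in Section 5. The complete proof of the main theorem is in Appendix A.

## 2 Background

We observe p-values $P\in[0,1]^n$, of which those indexed by $\mathcal H^0\subseteq[n]$ are null. Since we will also test an artificial list, we state our assumptions for any random vector $Q\in[0,\infty]^N$ with a fixed set $\mathcal N\subseteq[N]$ of entries labeled as null. The value $\infty$ serves as a blank, which is never rejected.

Vectors are ordered coordinatewise, and a set $D$ is *nondecreasing* if it contains every vector that lies above one of its members. The two assumptions, super-uniformity and PRDS, are that for each $j\in\mathcal N$,

$$\mathbb P\{Q_j\le t\}\le t\quad\text{for all }t\in[0,1],\tag{1}$$

$$t\mapsto\mathbb P\{Q\in D\mid Q_j\le t\}\ \text{ is nondecreasing on }[0,1]\text{, for every nondecreasing Borel set }D.\tag{2}$$

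As in [1], conditioning on an event of probability zero gives the value $0$. By (1) this happens at $t=0$, so including that endpoint in (2) imposes nothing. For $(Q,\mathcal N)=(P,\mathcal H^0)$, these are exactly assumptions (6) and (5) of [1].

### 2.1 The Benjamini-Hochberg procedure

Fix $\alpha\in[0,1]$, write $u_k=\alpha k/N$, and let

$$K=\max\big\{k\in\{0,\dots,N\}:\text{ at least }k\text{ entries of }Q\text{ are}\le u_k\big\}.$$

The BH procedure rejects the entries that are $\le u_K$. By maximality there are exactly $K$ of them. Its false discovery proportion is

$$\mathrm{FDP}_{\mathrm{BH}}(Q)=\frac{|\{j\in\mathcal N:Q_j\le u_K\}|}{1\vee K}.$$

**Theorem 1** ([4, 7]). *If $Q$ satisfies (1) and (2), then $\mathbb E[\mathrm{FDP}_{\mathrm{BH}}(Q)]\le\alpha|\mathcal N|/N$.*

We reprove this in Appendix A.3.

### 2.2 The Simes test

For a nonempty group $A\subseteq[n]$, the Simes p-value [9] is $\mathrm{Simes}(P_A)=\min_k |A|\,P_{A,(k)}/k$, where $P_{A,(k)}$ is the $k$th smallest p-value in the group. It is nondecreasing in $P$, and

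$$\mathrm{Simes}(P_A)\le t\iff\text{for some }k\ge1,\text{ at least }k\text{ entries of }P_A\text{ are}\le\frac{tk}{|A|}.\tag{3}$$

## 3 Cloning a single null group

Fix a nonempty set $A\subseteq\mathcal H^0$, an integer $G\ge1$, and a Borel function $R=R(P)$ with values in $\{1,\dots,G\}$. In our application, $G$ is the number of groups in a layer and $R$ counts the discovered ones. Define the *cloned array* $Q$, with $N=|A|G$ entries, by

$$Q_{i,r}=\begin{cases}P_i,& r\le R,\\ \infty,& r>R,\end{cases}\qquad i\in A,\quad r=1,\dots,G.\tag{4}$$

We label only the first column as null, so that $|\mathcal N|/N=1/G$.

**Lemma 1.** *Apply BH at level $\alpha\in[0,1]$ to the array (4).*

*(a) If $\mathrm{Simes}(P_A)\le\alpha R/G$, then $\mathrm{FDP}_{\mathrm{BH}}(Q)=1/R$.*

*(b) If $R$ is nonincreasing in $P$, and $P$ satisfies (1) and (2), then $Q$ satisfies (1) and (2).*

As an example, take $\alpha=0.2$, $G=4$, $R=2$ and $P_A=(0.04,\,0.06,\,0.70)$. Then $\mathrm{Simes}(P_A)=0.09$, which is below $\alpha R/G=0.1$, and

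$$Q=\begin{pmatrix}\mathbf{0.04}&\mathbf{0.04}&\infty&\infty\\ \mathbf{0.06}&\mathbf{0.06}&\infty&\infty\\ 0.70&0.70&\infty&\infty\end{pmatrix}.$$

On these twelve entries, BH at level $0.2$ rejects the four in bold. Two of the four lie in the first column, so the false discovery proportion is $1/2=1/R$.

## 4 Multilayer FDR control

We now recall the p-filter. For $m=1,\dots,M$, layer $m$ is a partition of $[n]$ into groups $A^m_1,\dots,A^m_{G_m}$, with a target level $\alpha_m\in[0,1]$. No relation between the layers is assumed. The null groups of layer $m$ are $\mathcal H^0_m=\{g:A^m_g\subseteq\mathcal H^0\}$, and $g(m,i)$ denotes the group of layer $m$ that contains $i$.

At thresholds $t\in[0,1]^M$, the discovered hypotheses and groups are

$$\widehat S(t)=\big\{i:\mathrm{Simes}(P_{A^m_{g(m,i)}})\le t_m\text{ for all }m\big\},\qquad \widehat S_m(t)=\big\{g:A^m_g\cap\widehat S(t)\ne\varnothing\big\}.$$

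The admissible thresholds form the set

$$\widehat{\mathcal T}=\big\{t\in[0,1]^M:\ G_mt_m\le\alpha_m\,(1\vee|\widehat S_m(t)|)\text{ for all }m\big\},$$

which contains $0$. The p-filter reports $\widehat S(\widehat t\,)$, where $\widehat t_m=\sup\{t_m:t\in\widehat{\mathcal T}\}$. (These suprema are attained, as in the definition in [1]: inequality (5) below says that $\widehat t\in\widehat{\mathcal T}$.) The false discovery proportion in layer $m$ is

$$\mathrm{FDP}_m=\frac{|\widehat S_m(\widehat t\,)\cap\mathcal H^0_m|}{1\vee|\widehat S_m(\widehat t\,)|}.$$

**Theorem 2** ([1, Theorem 4]). *If $P$ satisfies (1) and (2), then for every $m=1,\dots,M$,*

$$\mathbb E[\mathrm{FDP}_m]\le\alpha_m\cdot\frac{|\mathcal H^0_m|}{G_m}.$$

The proof, in Appendix A.1, applies Lemma 1 to each null group, with $R$ equal to the denominator of $\mathrm{FDP}_m$.

### 4.1 Comments on the proof

Beyond the monotonicity of the p-filter, the proofs in [1, 8] use three ingredients:

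1. the bound $\mathbb E[\mathbf 1\{P_i\le f(P)\}/f(P)]\le1$ for nonincreasing $f$, which [1] proves with an infinite geometric discretization, an induction and a passage to the limit;
2. a BH procedure inside each null group at the random level $\widehat t_m$, with an identity that turns the Simes indicator into a sum of ratios of this form;
3. the monotonicity of the resulting threshold, a product of two dependent random factors.

The first ingredient can be shortened by noting that the threshold takes finitely many values and telescoping over them (compare the integer-valued lemma in [12]). Even then, one must extend the BH argument to general random thresholds, and the other two ingredients remain.

Our proof replaces all three by the array (4) and the BH theorem at a fixed level. The product in the third ingredient now arises by itself, as the number of rejected rows times the number of filled columns, and needs no separate analysis. The only probabilistic estimate is Theorem 1. Every proof of Theorem 2 must establish that estimate, since it is the case of one layer of singletons. (Allowing the value $\infty$ does not change its proof, and for $\alpha<1$ the blanks could equally be set to $1$.)

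Since the reduction never looks inside the proof of Theorem 1, other BH bounds transfer as well. Write $h_N=\sum_{k=1}^N1/k$. For $Q\in[0,1]^N$ satisfying (1) alone, it is known that $\mathbb E[\mathrm{FDP}_{\mathrm{BH}}(Q)]\le\alpha h_N|\mathcal N|/N$; see [4, Theorem 1.3] or [11, Theorem 4]. This gives the following by-product, which plays no role in the proof of Theorem 2.

**Corollary 1.** *If $P$ satisfies (1), with arbitrary dependence, then $\mathbb E[\mathrm{FDP}_m]\le\alpha_mh_n$ for every $m$.*

*Proof of Corollary 1.* The claim is trivial if $\alpha_m=1$. Otherwise, setting the blanks to $1$ does not change the output of BH. The array satisfies (1) because its first column is $P_A$. Applying the bound just quoted to each term of the deterministic inequality (6) below gives

$$\mathbb E[\mathrm{FDP}_m]\le\frac{\alpha_m}{G_m}\sum_{g=1}^{G_m}h_{G_m|A^m_g|}.$$

The subscripts $G_m|A^m_g|$ have average $n$, and the piecewise linear interpolation of $k\mapsto h_k$ is concave. Jensen's inequality finishes the proof. □

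Thus the usual harmonic correction for BH suffices for every layer. Applying harmonic corrections separately to the Simes p-values and to the layer's thresholds, as one may in [8, Theorem 3.1(c)], costs the product $h_{|A^m_g|}h_{G_m}$.

## 5 Conclusion

The contribution of a discovered null group to the error of the p-filter is the false discovery proportion of an ordinary BH procedure, run on a list in which a fraction $1/G_m$ of the entries are null. Multi-layer FDR control therefore follows from the BH theorem by summing over the null groups.

## A Proofs

### A.1 Proof of Theorem 2

Fix $m$ and let $R=1\vee|\widehat S_m(\widehat t\,)|$.¹ The set $\widehat S(t)$ can only grow when $P$ is lowered or $t$ is raised. Hence lowering $P$ enlarges $\widehat{\mathcal T}$, raises $\widehat t$, and enlarges $\widehat S(\widehat t\,)$, so $R$ is nonincreasing in $P$. Also, each $t\in\widehat{\mathcal T}$ has $t\le\widehat t$, and so $G_mt_m\le\alpha_m(1\vee|\widehat S_m(t)|)\le\alpha_mR$. Therefore

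$$\widehat t_m\le\alpha_mR/G_m.\tag{5}$$

For $g\in\mathcal H^0_m$, let $Q^g$ be the array (4) with $A=A^m_g$ and $G=G_m$, tested by BH at level $\alpha_m$. If $g\in\widehat S_m(\widehat t\,)$, then $\mathrm{Simes}(P_{A^m_g})\le\widehat t_m$. So (5) and Lemma 1(a) give

$$\mathrm{FDP}_m=\sum_{g\in\mathcal H^0_m}\frac{\mathbf 1\{g\in\widehat S_m(\widehat t\,)\}}{R}\le\sum_{g\in\mathcal H^0_m}\mathrm{FDP}_{\mathrm{BH}}(Q^g).\tag{6}$$

By Lemma 1(b) and Theorem 1, each term on the right has expectation at most $\alpha_m/G_m$. □

¹ This is a Borel function of $P$. Each $t\in\widehat{\mathcal T}$ lies below the admissible point with coordinates $\alpha_\ell(1\vee|\widehat S_\ell(t)|)/G_\ell$, so the suprema defining $\widehat t$ may be taken over the admissible points of a fixed finite grid.

### A.2 Proof of Lemma 1

(a) By (3), for some $k\ge1$ at least $k$ entries of $P_A$ are $\le\alpha kR/N=u_{kR}$. Each appears $R$ times in $Q$, so at least $kR$ entries of $Q$ are $\le u_{kR}$, and BH makes a rejection. The $R$ filled columns are identical, so they share the rejections equally. The null column therefore holds a fraction $1/R$ of them.

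(b) The null entries are $Q_{i,1}=P_i$ for $i\in A\subseteq\mathcal H^0$, which gives (1). Raising $P$ can only raise filled entries or turn them into blanks, so $Q=\phi(P)$ for a nondecreasing map $\phi$. If $D$ is a nondecreasing Borel set, then so is $\phi^{-1}(D)$. Hence

$$\mathbb P\{Q\in D\mid Q_{i,1}\le t\}=\mathbb P\{P\in\phi^{-1}(D)\mid P_i\le t\}$$

is nondecreasing in $t$, which gives (2). □

### A.3 Proof of Theorem 1

We follow [7, 11]. Fix $j\in\mathcal N$ and put $b_k=\mathbb P\{K\le k\mid Q_j\le u_k\}$. Since $K$ is nonincreasing in $Q$, the set $\{K\le k-1\}$ is nondecreasing. So for $k\ge1$, (2) gives

$$\mathbb P\{K=k\mid Q_j\le u_k\}=b_k-\mathbb P\{K\le k-1\mid Q_j\le u_k\}\le b_k-b_{k-1}.$$

Nothing is rejected when $K=0$, so by (1),

$$\mathbb E\left[\frac{\mathbf 1\{Q_j\le u_K\}}{1\vee K}\right]=\sum_{k=1}^N\frac{\mathbb P\{Q_j\le u_k\}}{k}\,\mathbb P\{K=k\mid Q_j\le u_k\}\le\frac\alpha N\sum_{k=1}^N(b_k-b_{k-1})\le\frac\alpha N.$$

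Summing over $j\in\mathcal N$ proves the theorem. □
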